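\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\OO}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AG}{\textsc{Algo-Gap}}

\title{Online Epsilon Net for Intervals by Halving the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{$\eps$-net} of a point set meets every range that holds at least an $\eps$-fraction of the points. In the \emph{online $\eps$-net} problem the ranges are revealed in sequence, and a chosen point cannot be discarded. The main theorem of Bhore, Dey and Singh (ICLR 2025) gives a deterministic algorithm for intervals with competitive ratio $2(\log_2\frac1\eps+1)$, for every $\eps\in(0,1]$. We prove this theorem from a single observation, with no size classes and no coloring: if an interval is hit at its point nearest to the median of the surrounding gap of the net, then the gap around each of its other points is halved. This gives the ratio $\lfloor\log_2\frac1\eps\rfloor+1$, at most half the original bound, and no deterministic algorithm does better than ours on any point set.

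We add two short complements. For axis-aligned rectangles the competitive ratio is $\Omega(1/\eps)$, even with randomization, so the logarithmic bound does not extend to the plane. For \emph{online piercing set}, the bounds of the same authors for boxes and ellipsoids follow from one standard volume comparison.
\end{abstract}

\section{Introduction}

Small samples that meet all large sets are a basic tool in learning theory and in computational geometry. Let $(\X,\mathcal R)$ be a set system on $n$ points. A range of $\mathcal R$ is \emph{heavy} if it contains at least $\eps n$ points, and an \emph{$\eps$-net} is a subset of $\X$ that hits all heavy ranges. Building on the work of Vapnik and Chervonenkis~\cite{VC71}, Haussler and Welzl~\cite{HW87} proved that every finite set system of constant VC-dimension has an $\eps$-net of size $O(\frac1\eps\log\frac2\eps)$.

Bhore, Dey and Singh~\cite{BDS25} introduced an online version, in which only the heavy ranges revealed so far have to be hit. These may have a far smaller hitting set than the whole system, and the algorithm is compared with the smallest one. Their leading result is the following.\footnote{Theorem numbers and comments on~\cite{BDS25} refer to its arXiv version. All logarithms are to base $2$.}

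\begin{quote}
\cite[Theorem~2]{BDS25}. \emph{For every $\eps\in(0,1]$, some deterministic online algorithm maintains an $\eps$-net for intervals in $\IR$ with competitive ratio at most $2(\log\frac1\eps+1)$.}
\end{quote}

\noindent In this work we give a simpler proof of this theorem, which also yields the exact competitive ratio.

\subsection{Related Work}\label{relatedwork}

\paragraph{$\eps$-net.} Offline, the worst-case size of an $\eps$-net for axis-aligned rectangles is $\Theta(\frac1\eps\log\log\frac1\eps)$, by Aronov, Ezra and Sharir~\cite{AES10} and Pach and Tardos~\cite{PT13}. Online, Bhore et al.~\cite{BDS25} hit an interval at its own middle points. Their analysis sorts the intervals through an optimal point into dyadic size classes, splits the first unhit interval of each class in two, and compares later intervals of the class with its halves. They also state polylogarithmic ratios for boxes in $\IR^2$ and $\IR^3$ when $\eps$ is bounded below by a constant.

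\paragraph{Online Hitting \& Piercing.} The case $\eps=1/n$ is online hitting set, studied for general set systems by Alon et al.~\cite{AAABN09}. The work closest to ours is that of Even and Smorodinsky~\cite[Proposition~6]{ES14}, who showed that the deterministic ratio for intervals is exactly $\lfloor\log n\rfloor+1$. They build a vertex ranking of the path by recursive bisection, hit each interval at its point of highest color, and prove that the intervals served by one color are pairwise disjoint. Their argument can be adapted to $\eps$-nets by a further step, which bounds the number of colors that can be highest in a heavy interval. Recently, Zhou, Cao and Zhang~\cite{ZCZ26} showed that the randomized ratio for hitting intervals is $(\frac12+o(1))\log n$. In the continuous setting, De et al.~\cite{DJKS24} obtained the ratio $O(\log M)$ for piercing fat objects with widths in $[1,M]$.

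\subsection{Our Contributions}

\paragraph{Online $\eps$-net.} Both arguments above divide the requests into logarithmically many classes, by size or by color, and then compare requests within a class. We use no classes and never compare two requests. Our algorithm aims at the median of the \emph{gap} of the current net that contains the request, and the analysis follows one number, the size of the gap around an optimal point (Theorem~\ref{thm_interval}). The proof takes a few lines and uses no outside result.

Charging to the points of an optimum is standard, and is also done in~\cite{BDS25,DJKS24}. Counting steps by halving is the idea behind binary search, the halving algorithm of learning theory~\cite{L88}, and the bisection of~\cite{ES14}. Our contribution is the selection rule that makes this count apply directly; we do not know of an earlier use of it.

The remaining results are not needed for Theorem~\ref{thm_interval}. The adversary of~\cite{ES14} shows that the algorithm is exactly optimal (Theorem~\ref{thm_exact}). For rectangles we prove a lower bound of $\frac12\lfloor1/\eps\rfloor$ (Theorem~\ref{thm_rect}), which shows that the restriction on $\eps$ in~\cite[Theorems~3 and~4]{BDS25} cannot be lifted.

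\paragraph{Online piercing set.} We record a short common proof of the bounds for boxes and ellipsoids in~\cite[Theorems~5--8]{BDS25} (Theorem~\ref{thm_piercing}). It is the usual packing argument, and we claim no novelty for it. We do not treat the finer dependence on the dimension in~\cite[Theorem~9]{BDS25}.

\section{Notation and Preliminaries}\label{notation}

We write $[n]=\{1,\dots,n\}$, and fix $\eps\in(0,1]$.

\paragraph{Online $\eps$-Net.} The algorithm is given $\eps$ and a set $\X$ of $n\ge1$ points, and starts with $\N=\emptyset$. Ranges then arrive one at a time; we identify each range with the set of points of $\X$ that it contains. After each arrival the algorithm may add points of $\X$ to $\N$, and $\N$ must then hit all heavy ranges seen so far. Let $\OO\subseteq\X$ be a smallest set that hits all heavy ranges of the input. The \emph{competitive ratio} is the least $\rho$ such that $|\N|\le\rho\,|\OO|$ at the end of every input. For a randomized algorithm, the input is fixed in advance and $|\N|$ is replaced by its expectation.

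\paragraph{Lazy Algorithms.} A range is \emph{paid} if it is heavy and is not hit by $\N$ when it arrives. An algorithm is \emph{lazy} if it adds one point of each paid range and nothing else. In lower bounds it suffices to consider lazy algorithms. Indeed, we can simulate any algorithm and answer each paid range with a point of the simulated net that lies in it; the resulting net is a subset of the simulated one.

\section{Online $\eps$-net}

Section~\ref{sect_intervals} contains the proof of the main theorem and the matching lower bound. Section~\ref{sect_rectangles} shows that rectangles behave differently.

\subsection{Online $\eps$-net for Intervals}\label{sect_intervals}

Only the order of the points matters, so let $\X=[n]$. A \emph{gap} is a maximal run of consecutive points of $\X$ that are not in $\N$. The \emph{median} of a gap $G=\{a,\dots,b\}$ is the point $c=\lfloor(a+b)/2\rfloor$. At most $|G|/2$ points of $G$ are smaller than $c$, and at most $|G|/2$ are larger.

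\paragraph{Online algorithm.} A paid interval $\sigma$ avoids $\N$, so it lies in a single gap. The algorithm \AG{} adds the point of $\sigma$ nearest to the median of that gap; see Algorithm~\ref{alg_gap}. Every heavy interval is therefore hit.

\begin{algorithm}[htbp]
\caption{\AG}\label{alg_gap}
\begin{algorithmic}[1]
\State $\N\gets\emptyset$
\For{each arriving interval $\sigma$ with $|\sigma|\ge\eps n$ and $\sigma\cap\N=\emptyset$}
  \State Let $G$ be the gap containing $\sigma$, and let $c$ be the median of $G$.
  \State Add to $\N$ the point $x\in\sigma$ nearest to $c$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_interval}
For every $\eps\in(0,1]$, the deterministic algorithm \AG{} maintains an $\eps$-net for arbitrary intervals with competitive ratio at most $\lfloor\log\frac1\eps\rfloor+1$.
\end{theorem}

\begin{proof}
Fix $p\in\OO$, and consider a paid interval $\sigma\ni p$, with $G$, $c$ and $x$ as in the algorithm. Since $x$ is the point of the interval $\sigma$ nearest to $c$, we have $p\le x\le c$ or $c\le x\le p$. So once $x$ is added, either $p$ is in $\N$, or the gap of $p$ lies strictly on one side of $c$ and has at most $|G|/2$ points. Gaps never grow. Hence the $t$-th paid interval $\sigma$ containing $p$, and its gap $G$ on arrival, satisfy
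\begin{equation}\label{eq_halving}
\eps n\;\le\;|\sigma|\;\le\;|G|\;\le\;n/2^{\,t-1}.
\end{equation}
Thus $p$ lies in at most $\lfloor\log\frac1\eps\rfloor+1$ paid intervals. Each paid interval costs one point and contains a point of $\OO$, so the theorem follows.
\end{proof}

This proves \cite[Theorem~2]{BDS25} in full. The same inequality gives the exact ratio for every $n$ and $\eps$.

\begin{theorem}\label{thm_exact}
Let $k=\lceil\eps n\rceil$ and $\rho=\lfloor\log\frac nk\rfloor+1$. On every set of $n$ points in $\IR$, \AG{} has competitive ratio $\rho$, and no deterministic online algorithm has a smaller one.
\end{theorem}

\begin{proof}
As $|\sigma|$ is an integer, we may replace $\eps n$ by $k$ in~\eqref{eq_halving}. This gives the upper bound.

For the lower bound we play the adversary of~\cite{ES14} against a lazy algorithm. Let $\sigma_1=[n]$. When the algorithm answers $\sigma_t$ with $x_t$, let $\sigma_{t+1}$ be a larger one of the two sides of $x_t$ in $\sigma_t$. Then $\sigma_{t+1}$ is unhit and $|\sigma_{t+1}|\ge\lfloor|\sigma_t|/2\rfloor$. Hence $|\sigma_t|\ge\lfloor n/2^{t-1}\rfloor\ge k$ for all $t\le\rho$, so $\sigma_1,\dots,\sigma_\rho$ are all paid. They are nested, so $|\OO|=1$.
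\end{proof}

\begin{remark}
A change of algorithm is needed even for the constant stated in~\cite{BDS25}. The algorithm there answers $\sigma$ with its points of rank $\lfloor|\sigma|/2\rfloor$ and $\lceil|\sigma|/2\rceil$. For $n=9$ and $\eps=5/9$, it answers $[5,9]$ with $\{6,7\}$ and then $[1,5]$ with $\{2,3\}$. The point $5$ hits both intervals, so the ratio is $4>2(\log\frac95+1)$. The original analysis overlooks that two intervals of one size class through the same point can both be paid.
\end{remark}

\subsection{Online $\eps$-net for Axis-aligned Rectangles}\label{sect_rectangles}

On the line, the points that make a request heavy lie in the gap that is being halved. A rectangle can instead take its weight from a fresh group of points at every step. We combine this with a sequence of randomly halved intervals, as used in~\cite{ZCZ26}.

\begin{theorem}\label{thm_rect}
For every $\eps\in(0,\frac12]$ there is a finite set $\X\subset\IR^2$ on which every online $\eps$-net algorithm for axis-aligned rectangles, even a randomized one, has competitive ratio at least $\frac12\lfloor1/\eps\rfloor$.
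\end{theorem}

\begin{proof}
Let $m=\lfloor1/\eps\rfloor-1$ and $K=2^{m-1}$. The set $\X$ consists of the $n=(m+1)K$ points
\[
a_j=(-j,\;j-K-1)\quad(j\in[K]),\qquad\qquad b_j=(j,\;mK+1-j)\quad(j\in[mK]).
\]
For integer intervals $I=[s,t]\subseteq[K]$ and $J=[u,v]\subseteq[mK]$, the rectangle
\[
R(I,J)=[-t,\;v]\times[s-K-1,\;mK+1-u]
\]
contains exactly the points $a_j$ with $j\in I$ and the points $b_j$ with $j\in J$.

Split $[mK]$ into intervals $J_1,\dots,J_m$ of size $K$. Let $I_1=[K]$, and for $i<m$ let $I_{i+1}$ be the left or the right half of $I_i$, according to an independent fair coin. Present $R(I_i,J_i)$ for $i=1,\dots,m$. Each rectangle is heavy, since $K=n/(m+1)\ge\eps n$. The intervals $I_i$ are nested and nonempty, so $|\OO|=1$.

A lazy algorithm adds a point only when the current rectangle has none. By induction, after step $i$ it holds at most one point $a_j$ with $j\in I_i$. It holds no point $b_j$ with $j\in J_{i+1}$, as these lie in no earlier rectangle. So the next rectangle is paid with probability at least $\frac12$. The first is always paid, and the expected cost is at least $1+\frac{m-1}2=\frac12\lfloor1/\eps\rfloor$. Some fixed outcome of our coins gives at least this expected cost.
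\end{proof}

\begin{remark}
Placing $\X$ in a coordinate plane gives the same bound for boxes in $\IR^3$. The ratios $O(\log\frac1\eps)$ and $O(\log^3\frac1\eps)$ of~\cite[Theorems~3 and~4]{BDS25} are stated for $\eps>1/C$, with $C$ a constant. By Theorem~\ref{thm_rect}, their hidden constants must depend on $C$. Once this is allowed, both bounds are immediate, with $\log\frac1\eps$ read as $\log\frac2\eps$ since a ratio is at least $1$. Boxes in $\IR^d$ have VC-dimension $2d$, so on the first heavy request we may add a whole Haussler--Welzl net, of size $O(\frac1\eps\log\frac2\eps)=O(C\log\frac2\eps)$.
\end{remark}

\section{Online Piercing Set Problem}

In this problem every arriving object must be hit, and both the algorithm and $\OO$ may use any points of $\IR^d$. An object is \emph{paid} if it is not pierced when it arrives. Fix a norm on $\IR^d$, and let $B(c,r)$ be its closed ball with center $c$ and radius $r$.

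\paragraph{Online algorithm.} The algorithm \textsc{Algo-Center}, analyzed in~\cite{BDS25,DJKS24}, adds the center of each paid object.

\begin{theorem}\label{thm_piercing}
Suppose that every object $\sigma$ has a center $c$ and a radius $r\in[1,M]$ with $B(c,r)\subseteq\sigma\subseteq B(c,\kappa r)$. Then \textsc{Algo-Center} has competitive ratio at most $(4\kappa+1)^d(\lfloor\log M\rfloor+1)$.
\end{theorem}

\begin{proof}
Fix $p\in\OO$ and $i\in\{0,\dots,\lfloor\log M\rfloor\}$, and consider the paid objects that contain $p$ and have $2^i\le r<2^{i+1}$. Their centers are within distance $\kappa2^{i+1}$ of $p$. They are pairwise more than $2^i$ apart, because a paid object contains no center added earlier. So the balls of radius $2^{i-1}$ about these centers are disjoint and lie in $B(p,(4\kappa+1)2^{i-1})$. By volume, there are at most $(4\kappa+1)^d$ of them. Summing over $i$ and $p$ proves the theorem.
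\end{proof}

Sections~4.1 and~4.2 of~\cite{BDS25} assume that the sides of each box, or the semi-axes of each ellipsoid, lie in $[1,M]$ and are within a constant factor $\kappa$ of one another. For boxes, take the norm $2\|\cdot\|_\infty$ and let $r$ be the shortest side. For ellipsoids, take the Euclidean norm and let $r$ be the shortest semi-axis. For fixed $d$, this gives the ratio $O(1+\log M)$ of~\cite[Theorems~5--8]{BDS25}.

\begin{remark}
The assumption on $\kappa$ is needed. Present the rectangles $[0,3^a]\times[0,3^b]$, for integers $0\le a,b<\log_3M$, in order of nonincreasing $a+b$. Compared with any earlier rectangle, each is at least three times shorter in some direction, so it misses the earlier center. Thus \textsc{Algo-Center} uses $\Omega(\log^2M)$ points, while the origin pierces all the rectangles.
\end{remark}

\section{Conclusion}

Aiming at the median of the surrounding gap reduces the online $\eps$-net theorem for intervals to the single inequality~\eqref{eq_halving}, and determines the best deterministic ratio for all $n$ and $\eps$. For rectangles, the best ratio as a function of $\eps$ alone lies between $\Omega(\frac1\eps)$, by Theorem~\ref{thm_rect}, and $O(\frac1\eps\log\log\frac1\eps)$, by adding a whole net of~\cite{AES10}. Our lower bound uses a number of points exponential in $1/\eps$, and it would be interesting to determine the ratio in terms of both $n$ and $\eps$.

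\end{document}
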